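# When Do Old Keyframes Destabilize Stereo Visual Odometry? A Sharp Threshold for PnP Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stereo visual odometry (VO) system that solves the perspective-n-point (PnP) problem against points from its last $m$ keyframes feeds its pose errors back into later poses. Zeng et al. recently removed this coupling by taking $m=1$. We ask whether the feedback can be unstable, and determine when. On a straight road, two keyframes can already make the relative pose error grow exponentially with exact measurements. No continuous positive weighting of the landmarks excludes this, and neither does a fixed window of local bundle adjustment on the same measurements. If the information carried by a keyframe's points grows by at most a factor $\kappa$ per step, the worst-case error growth rate is exactly $\sqrt\kappa\cos(\pi/(m+1))$. Below the resulting threshold, the accuracy of a single PnP step persists along the trajectory. Above it, there are scenes in which errors of order $1/\sqrt n$ reach a fixed size within $O(\log n)$ keyframes. The bound also gives a reweighting rule that makes every window stable.

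## I. Introduction

Stereo VO alternates between two steps. It places triangulated points in a map using the estimated pose of a keyframe (KF), and it estimates the next pose from those points by PnP. When the points come from several KFs, the errors between those KFs deform the map, and the deformation enters the next pose.

CurrentFeature Odometry, proposed by Zeng et al. [1], cuts this loop by tracking against the latest KF only. In their simulations, using two or three KFs gives larger and more erratic relative pose errors (RPEs). Their theory concerns a single PnP step, so it does not say what the loop itself can do.

One might expect the loop to cost at most a constant factor, because the new pose is a weighted average of the poses predicted by the individual KFs. However, the weights in this average are $6\times6$ matrices, and they change as the camera moves. This raises the question studied here: *can reusing old keyframes make the tracker unstable, and exactly how much reuse is safe?*

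We prove the following.

- **Instability (Theorem 1).** In an explicit scene with three landmarks per KF, the weights of [1] multiply an error mode by more than $1.5$ per KF as soon as $m\ge2$. Every other continuous positive weighting fails in a similar scene.
- **The exact threshold (Theorems 2 and 3).** The worst-case growth rate is $\sqrt\kappa\cos(\pi/(m+1))$. The critical information growth is therefore $\kappa=4$ for two KFs, $\kappa=2$ for three, and about $1+\pi^2/m^2$ for long windows.
- **A square-root law (Theorem 4).** For unweighted PnP with long-lived landmarks $D$ steps straight ahead, instability first becomes possible at a window between $2.22\sqrt D$ and $2.24\sqrt D$ when $D$ is large.
- **Consequences for accuracy (Theorem 5).** Both stability and instability carry over to the nonlinear tracker with noise.

**Notations:** We write $\|v\|_W^2=v^\top Wv$, and $A\preceq B$ if $B-A$ is positive semidefinite. The pinhole projection is $h(X,Y,Z)=(X/Z,Y/Z)$. A twist $\xi=(\tau,\omega)\in\mathbb R^6$ moves a point $p$ with velocity $\tau+\omega\times p$, and $\exp(\xi)\in SE(3)$ is the motion it generates. The adjoint satisfies $T\exp(\xi)T^{-1}=\exp(\mathrm{Ad}_T\xi)$. The imaginary unit is $\mathrm i$.

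## II. Related work

Feedback between pose and structure is an old practical concern. Nistér et al. [2] limit it with "firewalls" that restart triangulation. Local bundle adjustment (BA) refines recent poses while freezing older ones [3], [4]. The closest work to ours is the experimental comparison of $m=1,2,3$ in [1].

Existing analyses address other mechanisms. Knuth and Barooah [5] bound the error accumulated by chaining noisy relative poses, which are inputs to their model. Dong-Si and Mourikis [6] study the inconsistency caused by marginalization. Arias-Castro and Vishwanath [7] prove perturbation bounds for sequential lateration on a finite graph. The conditioning of a single pose computation is studied in [8], [9]. Our first example lies near the classical danger circle of three-point resection (see [8]), but its errors grow without bound in the linearized model while the conditioning of each step stays fixed.

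Outside vision, it is known that a matrix-weighted average can leave the convex hull of its inputs [10], although matrix-weighted localization iterations on undirected graphs can be proved stable [11]. It is also known that repeated finite-horizon optimization can destabilize a control loop [12]. The cosine in our bound comes from an inequality of Fejér [13], also familiar as the numerical radius of the finite shift [14]. We know of no earlier sharp stability threshold for tracking against several KFs.

## III. System overview

### A. Tracking against $m$ keyframes

Frames that are not KFs add no points to the map, so we omit them. Let $T_k\in SE(3)$ be the true camera-to-world pose of the left camera of KF $k$. KF $j$ triangulates a finite *batch* $\mathcal B_j$ of landmarks, with coordinates $p_i$ in its own frame. A physical point triangulated by several KFs counts once in each batch.

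At frame $k$, batch $j$ has *age* $k-j$. A subset $\mathcal B_{kj}\subseteq\mathcal B_j$ is observed in the left image at $z_{ki}=h(T_k^{-1}T_jp_i)$. The tracker computes

$$
\hat T_k=\mathop{\rm arg\,min}_{T}\sum_{j=k-m}^{k-1}\sum_{i\in\mathcal B_{kj}}\big\|h(T^{-1}\hat T_jp_i)-z_{ki}\big\|_{W_{ki}}^2,\qquad W_{ki}\succ0. \tag{1}
$$

We always take the local minimizer near the true relative pose. Measurements are exact until Section VI. A *scene* consists of the poses, batches, observed subsets and weights.

### B. Error dynamics

Define the RPE $x_k$ and its world-frame version $\delta_k$ by

$$
\hat T_{k-1}^{-1}\hat T_k=T_{k-1}^{-1}T_k\exp(x_k),\qquad \delta_k=\mathrm{Ad}_{T_k}x_k .
$$

Then $\hat T_k^{-1}\hat T_j=T_k^{-1}\exp(-\delta_k)\cdots\exp(-\delta_{j+1})T_j$. To first order, the residual of landmark $i\in\mathcal B_{kj}$ is $-J_{ki}d_{kj}$, where

$$
d_{kj}=\delta_{j+1}+\dots+\delta_k,\qquad J_{ki}=\partial_\xi\, h(T_k^{-1}\exp(\xi)T_jp_i)\big|_{\xi=0}.
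$$

The *information* of batch $j$ at frame $k$ is $\Lambda_{kj}=\sum_{i\in\mathcal B_{kj}}J_{ki}^\top W_{ki}J_{ki}$. The linearized tracker chooses $\delta_k$ to minimize

$$
V_k=\sum_{j=k-m}^{k-1}d_{kj}^\top\Lambda_{kj}d_{kj},\qquad\text{so that}\qquad \sum_{j=k-m}^{k-1}\Lambda_{kj}d_{kj}=0. \tag{2}
$$

The residuals vanish at the truth. Hence (2) is unchanged if the weights are evaluated at estimated poses, or if a truncated least-squares kernel is used, as in [1].

**Definition 1.** A scene is *regular* if the following hold uniformly in $k$:

1. The relative poses $T_{k-1}^{-1}T_k$, the points $p_i$ and the sums $\sum_i\|W_{ki}\|$ are bounded, and all observed depths are bounded below by a positive constant.
2. $\mathrm{Ad}_{T_k}^\top\Lambda_{k,k-1}\mathrm{Ad}_{T_k}\succeq cI$ for some $c>0$.

The second condition says that the latest KF alone determines the pose locally. Any instability in a regular scene is therefore caused by the additional KFs.

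Let $\bar x_k=(x_k,\dots,x_{k-m+2})$. In a regular scene, the cost (1) has uniformly bounded derivatives near zero error, and its Hessian in $x_k$ is uniformly positive definite there. The implicit function theorem gives $x_k=\Phi_k(\bar x_{k-1})$ on a fixed neighborhood of zero. Here $\Phi_k(0)=0$, and the first two derivatives of $\Phi_k$ are uniformly bounded. The linearization is (2), which we write as $\bar x_k=F_k\bar x_{k-1}$.

**Definition 2.** The *growth rate* of a scene is $\rho=\limsup_{N\to\infty}\|F_N\cdots F_1\|^{1/N}$. The tracker is *stable* if $\rho<1$ and *unstable* if $\rho>1$.

For $m=1$ there is no feedback, and $\rho=0$. A scene is *periodic* if it repeats every $P$ frames up to a rigid motion. In that case $\rho^P$ is the spectral radius of $F_P\cdots F_1$, so $\rho$ depends continuously on the information matrices.

## IV. Instability with two keyframes

Consider the following road scene $\mathcal S_r$, for $11\le r\le 58/5$. A rectified rig advances $4$ m along its optical axis between KFs. Its horizontal field of view is $100^\circ$, and its right camera is at $(b,0,0)$ with $0<b\le4$. Every KF triangulates three landmarks $(X,0,Z)$, whose coordinates $(X,Z)$ evolve as follows.

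| Age | First | Second | Third |
|---|---|---|---|
| 0 | $(3,7)$ | $(-r,r+4)$ | $(4,13)$ |
| 1 | $(3,3)$ | $(-r,r)$ | $(4,9)$ |
| 2 | behind the camera | out of view | $(4,5)$ |

Nothing is visible from age three on, so all windows $m\ge2$ behave alike.

A *weighting rule* assigns to each observation a positive definite weight. The weight may depend arbitrarily on the age, and continuously on the landmark position and the relative pose. Examples are unit weights, fixed age discounts, and the inverse propagated triangulation covariance used in [1].

By *local BA with window $K$* we mean joint optimization of the last $K$ poses and the landmarks they observe, with older poses frozen. It uses the same images as the tracker: both images of a landmark's own KF, and the left image of each later frame.

**Theorem 1.** *Let $m\ge2$. The scene $\mathcal S_r$ is regular for $r<58/5$.*

*(a) In $\mathcal S_{11}$, unit weights give $\rho>7$, and the weights of [1] give $\rho>23/15$.*

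*(b) For every weighting rule, there is an $r<58/5$ for which $\rho>9$.*

*(c) Statement (b) also holds for the errors of local BA with any fixed window $K$.*

*Proof.* A twist in camera coordinates moves the image of $(X,0,Z)$ by

$$
\left(\frac{Z\tau_1-X\tau_3+(X^2+Z^2)\omega_2}{Z^2},\ \ \frac{\tau_2+X\omega_3-Z\omega_1}{Z}\right). \tag{3}
$$

The three landmarks are not collinear, so their vertical residuals determine $(\tau_2,\omega_1,\omega_3)$. The horizontal residuals involve only the planar part $(\tau_1,\tau_3,\omega_2)$, and the dot products below act on that part.

Up to the factors $-Z^{-2}$, the horizontal residuals at age one are $g_i\cdot x_k$, where

$$
g_1=(3,-3,18),\qquad g_2=(r,r,2r^2),\qquad g_3=(9,-4,97).
$$

Their determinant is $6r(58-5r)$, which proves regularity. The horizontal residual at age two is, up to the same kind of factor,

$$
g_4\cdot x_k+g_4'\cdot x_{k-1},\qquad g_4=(5,-4,41),\quad g_4'=(5,-4,61).
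$$

Indeed, $x_{k-1}$ displaces this landmark in the plane by $(\tau_1+9\omega_2,\ \tau_3-4\omega_2)$, and frame $k$ sees the landmark at $(4,5)$.

(a) For diagonal weights, the planar part decouples and minimizes

$$
\sum_{i=1}^3\frac{(g_i\cdot x_k)^2}{v_i}+\frac{(g_4\cdot x_k+g_4'\cdot x_{k-1})^2}{v_4},
$$

where each $v_i$ is $Z^4/W_{11}$ for the corresponding observation. For $r=11$ we have $g_4=\sum_{i\le3}\beta_ig_i$ and $g_4'=\sum_{i\le3}\beta_i'g_i$, with

$$
\beta=\left(-\tfrac23,-\tfrac2{11},1\right),\qquad \beta'=\left(-\tfrac{136}9,-\tfrac{56}{33},\tfrac{23}3\right).
$$

Minimizing over the three numbers $g_i\cdot x_k$ gives $g_4'\cdot x_k=\lambda\,g_4'\cdot x_{k-1}$, where

$$
-\lambda=\frac{\sum_{i\le3}v_i\beta_i\beta_i'}{v_4+\sum_{i\le3}v_i\beta_i^2}\ \ge\ \frac{23}{3}\,\frac{v_3}{v_3+v_4}. \tag{4}
$$

The inequality holds because every ratio $\beta_i'/\beta_i$ is at least $23/3$. For unit weights, $v=(3^4,11^4,9^4,5^4)$, and $-\lambda=166903/23118>7$.

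Now take the weights of [1]. Least-squares triangulation commutes with the reflection $Y\mapsto-Y$, so these weights are diagonal. Horizontal image errors leave the two rays coplanar, and triangulation returns their intersection. After an advance $t$, the predicted horizontal coordinate is therefore $u_L/(1-t(u_L-u_R)/b)$, where $u_L,u_R$ are the stereo measurements. Propagating independent errors of variance $\sigma^2$ through this expression gives, for the third landmark,

$$
v=13^2\sigma^2\big[(Z+tX/b)^2+(tX/b)^2\big].
$$

Consequently

$$
\frac{v_4}{v_3}=\frac{(5+32/b)^2+(32/b)^2}{(9+16/b)^2+(16/b)^2}<4,
$$

and (4) gives $-\lambda>23/15$.

(b) At $r=58/5$, the common kernel of $g_1,g_2,g_3$ is spanned by the planar twist $x^*=(-73,-43,5)$. We have $g_4\cdot x^*=12$ and $g_4'\cdot x^*=112$. The first equality shows that the full PnP Hessian is still positive definite. Thus the linear map $x_{k-1}\mapsto x_k$ is continuous in $r$ up to this endpoint.

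At the endpoint, if $x_{k-1}=x^*$, then $x_k=-\frac{28}{3}x^*$ makes every linearized residual zero. It is therefore the minimizer for all weights. The map has eigenvalue $-28/3$, and continuity of the spectral radius proves (b).

(c) The frozen poses enter the BA problem only through $x_{k-K}$. The error frozen next is $x_{k-K+1}$, so the dynamics are given by the map $x_{k-K}\mapsto x_{k-K+1}$.

At $r=58/5$ the BA Hessian is positive definite. To see this, suppose that $x_{k-K}=0$ and all linearized residuals vanish. The stereo residuals force each landmark to move with its own KF. The positive definite PnP Hessian then forces $x_{k-K+1},\dots,x_k$ to vanish in turn.

If instead $x_{k-K}=x^*$, move each landmark with its own KF and set $x_{k-K+l}=(-28/3)^lx^*$. All linearized residuals vanish. The map again has eigenvalue $-28/3$, and the same continuity argument applies. ∎

By continuity, the instability survives when each landmark is replaced by a small cluster of $n/3$ points, with a cluster radius independent of $n$. Adding features does not remove it.

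## V. The stability threshold

### A. Upper bound

In $\mathcal S_r$, an error that a batch barely detects at age one becomes conspicuous to the same batch at age two. We bound this effect by requiring

$$
\Lambda_{k+1,j}\preceq\kappa\,\Lambda_{kj}\qquad\text{whenever }1\le k-j<m. \tag{5}
$$

This condition compares each batch only with itself. Different batches may be unrelated, and information may be lost arbitrarily fast. Our upper bound uses a finer quantity.

**Definition 3.** Batch $j$ has *gain at most $\mu$* if, for all $y_1,\dots,y_m\in\mathbb R^6$,

$$
\sum_{a=1}^{m-1}y_{a+1}^\top\Lambda_{j+a+1,j}\,y_a\le\mu\sum_{a=1}^{m}y_a^\top\Lambda_{j+a,j}\,y_a. \tag{6}
$$

**Theorem 2.** *If every batch of a regular scene has gain at most $\mu>0$, then every solution of (2) satisfies*

$$
\sqrt{V_{k+N}}\le e\,\mu^N\sqrt{V_k}.
$$

*Moreover, $\|F_{k+N}\cdots F_{k+1}\|\le C\mu^N$ with $C$ independent of $k$ and $N$, so $\rho\le\mu$. Under (5), one can take*

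$$
\mu=\sqrt\kappa\,\cos\frac{\pi}{m+1}.
$$

*Proof.* We have $d_{l+1,j}=d_{lj}+\delta_{l+1}$, with $d_{ll}=0$. The normal equation (2) at frame $l+1$ therefore gives

$$
V_{l+1}=\sum_{j=l+1-m}^{l-1}d_{l+1,j}^\top\Lambda_{l+1,j}\,d_{lj}. \tag{7}
$$

Let $(t_l)$ be real numbers that vanish outside $k\le l\le k+N$. Apply (6) to batch $j$ with $y_a=t_{j+a}d_{j+a,j}$, and sum over $j$. Grouping the terms by frame and using (7), we obtain

$$
\sum_l t_lt_{l+1}V_{l+1}\le\mu\sum_l t_l^2V_l. \tag{8}
$$

If $V_l=0$, take $t_{l+1}=1$, let $t_l\to\infty$, and set the other coefficients to zero. This shows $V_{l+1}=0$. We may thus assume that $V_k,\dots,V_{k+N}$ are positive. Choosing $t_l=V_l^{-1/2}$ in (8) yields

$$
\sum_{l=k}^{k+N-1}\sqrt{V_{l+1}/V_l}\le\mu(N+1).
$$

By the inequality of arithmetic and geometric means,

$$
\sqrt{V_{k+N}/V_k}\le\mu^N(1+1/N)^N\le e\,\mu^N.
$$

Regularity gives $V_l\ge c\|x_l\|^2$. Comparison with the choice $\delta_l=0$ gives $V_l\le C'\|\bar x_{l-1}\|^2$. These two bounds prove the claim about the products of the $F_l$.

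Finally, assume (5) and fix $j$. Put $M_a=\kappa^{-a}\Lambda_{j+a,j}$ for $a\le m$, and $M_{m+1}=0$. Then $\Delta_l=M_l-M_{l+1}\succeq0$ and $M_a=\sum_{l\ge a}\Delta_l$. Set $u_a=\kappa^{a/2}y_a$.

The adjacency matrix of the path with $l$ vertices has largest eigenvalue $2\cos(\pi/(l+1))$; this is the inequality of [13], [14]. Applying it to each coordinate of $\Delta_l^{1/2}u_a$ bounds the left side of (6):

$$
\sqrt\kappa\sum_{l=1}^m\sum_{a<l}u_{a+1}^\top\Delta_lu_a
\le\sqrt\kappa\cos\frac\pi{m+1}\sum_{l=1}^m\sum_{a\le l}u_a^\top\Delta_lu_a .
$$

The last double sum equals $\sum_ay_a^\top\Lambda_{j+a,j}y_a$. ∎

Theorem 2 suggests a safeguard. Fix $0<\bar\kappa<\sec^2(\pi/(m+1))$, and leave each batch unchanged at age one, so that $\tilde\Lambda_{j+1,j}=\Lambda_{j+1,j}$. At later ages, multiply its weights by the largest $\gamma\in[0,1]$ for which

$$
\tilde\Lambda_{k+1,j}:=\gamma\Lambda_{k+1,j}\preceq\bar\kappa\,\tilde\Lambda_{kj}.
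$$

This requires one $6\times6$ generalized eigenvalue computation per active batch. It preserves regularity and enforces (5), which proves the following.

**Corollary 1.** *With this reweighting, the linearized tracker is stable in every regular scene.*

The safeguard falls outside Theorem 1(b) because it examines a whole batch and can reduce its weight to zero.

### B. Sharpness

The bound is attained in the limit by straight motion at constant speed. Let $T_k$ be the translation by $(0,0,k)$. We ignore occlusion between landmarks.

Call a twist *lateral* if $\tau_3=\omega_3=0$, and *axial* if its other four entries vanish. A lateral world twist moves the point $(0,0,s)$ sideways by

$$
\ell(s)=(\tau_1+s\omega_2)+\mathrm i(\tau_2-s\omega_1).
$$

We identify lateral twists with these complex affine functions.

A landmark at $(0,0,s)$ ignores axial twists and contributes $\|\ell(s)\|_W^2/(s-k)^2$ at frame $k$. By choosing $W$, we can make this any positive definite form in $\ell(s)\in\mathbb C\cong\mathbb R^2$.

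We also use *mirror pairs* $(\pm X,0,Z)$, with $X\ne0$ and equal scalar weights. By (3), a mirror pair is positive definite on axial twists and has no cross terms between axial and lateral twists. For scenes built from these two kinds of landmarks, the recursion splits, and $\rho$ is at least the growth rate of its lateral part.

**Lemma 1.** *Let $G_k$ and $Q_{kj}$ be positive semidefinite forms on lateral twists, periodic in camera coordinates, with $G_k+Q_{k,k-1}\succ0$. Let $\delta_k$ minimize*

$$
L\,G_k(\delta_k)+\sum_jQ_{kj}(d_{kj}).
$$

*As $L\to\infty$, the growth rate converges to that of the constrained recursion, in which $\delta_k$ minimizes $\sum_jQ_{kj}(d_{kj})$ over $\ker G_k$.*

*Proof.* Put $H=\sum_jQ_{kj}$, and let the columns of $U$ be a basis of $\ker G_k$. Block inversion gives $(LG_k+H)^{-1}\to U(U^\top HU)^{-1}U^\top$. Hence each step map converges to the constrained one, and so does the spectral radius of their product over a period. ∎

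**Theorem 3.** *For every $m\ge2$ and $\kappa>0$, the supremum of $\rho$ over regular scenes satisfying (5) is*

$$
\sqrt\kappa\,\cos\frac\pi{m+1}.
$$

*It is approached by periodic scenes with straight motion at constant speed.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, set

$$
\alpha=\frac\pi{m+1},\qquad \zeta=e^{\mathrm i\alpha}\cos\alpha,\qquad\mu=\sqrt\kappa\cos\alpha,\qquad s_q=(q+2)m .
$$

The powers of $\zeta$ form the familiar spiral obtained by projecting successively onto lines that turn by $\alpha$. We make the errors follow overlapping copies of this spiral.

*Step 1: the errors.* Define lateral twists $\ell_k$ by

$$
\ell_{qm+u}(s_q)=\mu^{qm}(\zeta^u-\zeta^{u-1})=\mathrm i\,\mu^{qm}\zeta^u\tan\alpha,\qquad q\in\mathbb Z,\quad 1\le u\le2m. \tag{9}
$$

Each $k$ has exactly two such representations, $(q,u)$ and $(q-1,u+m)$ with $1\le u\le m$. So (9) prescribes $\ell_k$ at two distinct points and determines it. It also gives

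$$
\ell_{k+m}(s+m)=\mu^m\ell_k(s). \tag{10}
$$

The ratio of the two prescribed values is $\mu^{-m}\zeta^m$, whose argument is $\pi-\alpha$. Therefore $\ell_k(s)=A_k+B_ks$ with $A_k,B_k$ linearly independent over $\mathbb R$. In particular, $\ell_k$ has no real zero.

*Step 2: landmarks used once.* Put into batch $k-1$ three axis landmarks at $s=k+1,k+2,k+3$, used only by frame $k$. Give them the total form $LG_k$, where

$$
G_k(\ell)=\sum_{s=k+1}^{k+3}\frac{\big[\mathrm{Im}\big(\ell(s)\overline{\ell_k(s)}\big)\big]^2}{|\ell_k(s)|^2}.
$$

These forms are periodic by (10). To find the kernel, write $\ell=f_1A_k+f_2B_k$ with real affine functions $f_1,f_2$. If $G_k(\ell)=0$, the quadratic $f_2(s)-sf_1(s)$ has three zeros. It vanishes identically, so $f_1$ is constant. Thus $\ker G_k=\mathbb R\ell_k$.

*Step 3: landmarks used $m$ times.* Put into batch $j=qm+t$, where $0\le t<m$, an axis landmark at $s_q$. At ages $1,\dots,m$ its depth is at least one. Give it the periodic forms

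$$
Q_{kj}(\ell)=\kappa^{k-qm}\big[\mathrm{Im}\big(e^{-\mathrm it\alpha}\ell(s_q)\big)\big]^2 .
$$

They satisfy (5) with equality.

*Step 4: verification.* Take $\delta_k=\ell_k$ for all $k$. For a batch $j=qm+t$ of age $a=k-j$, put $u=k-qm=t+a$. By (9), $d_{kj}(s_q)=\mu^{qm}(\zeta^u-\zeta^t)$. Since $e^{-\mathrm it\alpha}\zeta^t$ is real,

$$
\begin{aligned}
\mathrm{Im}\big(e^{-\mathrm it\alpha}d_{kj}(s_q)\big)&=\mu^{qm}\cos^u\!\alpha\,\sin(a\alpha),\\
\mathrm{Im}\big(e^{-\mathrm it\alpha}\ell_k(s_q)\big)&=\mu^{qm}\cos^u\!\alpha\,\tan\alpha\,\cos(a\alpha).
\end{aligned}
$$

The second line gives $Q_{k,k-1}(\ell_k)=\mu^{2k}\sin^2\alpha>0$, so $G_k+Q_{k,k-1}\succ0$. The derivative of $\sum_jQ_{kj}(d_{kj})$ with respect to $\delta_k$, in the direction $\ell_k$, is

$$
2\mu^{2k}\tan\alpha\sum_{a=1}^m\sin(a\alpha)\cos(a\alpha)=\mu^{2k}\tan\alpha\sum_{a=1}^m\sin\frac{2\pi a}{m+1}=0.
$$

Hence $(\ell_k)$ solves the constrained recursion. By (10), its errors in camera coordinates are multiplied by $\mu^m$ every $m$ frames. For any $\varepsilon>0$, Lemma 1 provides a finite $L$ with growth rate greater than $\mu-\varepsilon$.

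*Step 5: positive weights and regularity.* Add $\eta|\ell(s)|^2$ to the form of each landmark in Step 2, and add $\eta\kappa^{k-qm}|\ell(s_q)|^2$ to $Q_{kj}$. Add to every batch a mirror pair of weight $\eta I$, used only at age one. All weights are now positive definite, and the scene is regular.

Condition (5) still holds, because landmarks used once only enlarge $\Lambda_{j+1,j}$. For small $\eta>0$, the lateral growth rate remains greater than $\mu-\varepsilon$. ∎

### C. Unweighted PnP

Theorem 3 uses anisotropic weights. With unit weights, forward motion itself increases the information, because the weight of a sideways displacement is the inverse squared depth. This alone nearly attains the threshold.

Keep the motion of Section V-B, and let $D>m+1$. An *approach scene* is a regular scene with unit weights in which batch $j$ has one landmark at $(0,0,j+D)$ that is used at ages $1,\dots,m$. All its other landmarks are used only at age one.

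**Theorem 4.** *Let $m\ge2$ and $M=m+1$.*

*(a) If $M^2\le\frac{\pi^2}{2}(D-m)$, every approach scene is stable.*

*(b) If $(M^2+1)(D-M)^2>5D^3$, some approach scene of period one is unstable.*

*Thus, as $D\to\infty$, the shortest window admitting instability lies between $(\pi/\sqrt2-o(1))\sqrt D$ and $(\sqrt5+o(1))\sqrt D$.*

*Proof.* At age $a$, the long-lived landmark contributes $w_a|\ell(j+D)|^2$, where $w_a=(D-a)^{-2}$. Hence (5) holds with $\sqrt\kappa=1+1/(D-m)$. Under the hypothesis of (a),

$$
\sqrt\kappa\le1+\frac{\pi^2}{2M^2}<\sec\frac\pi M,
$$

and Theorem 2 applies.

For (b), add to batch $j$ a total of $L$ mirror pairs at $(\pm X,0,j+D-m/2)$. First consider the lateral recursion at $X=0$. In the limit of Lemma 1,

$$
\delta_k(s)=\theta_k\,(s-k+1-D+m/2),\qquad\theta_k\in\mathbb C.
$$

Thus $\delta_{j+a}(j+D)=\theta_{j+a}f_a$, where $f_a=(M+1)/2-a$. The normal equation is

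$$
\sum_{a=1}^mw_af_a\sum_{l=1}^af_l\,\theta_{k-a+l}=0 .
$$

It has the solution $\theta_k=\lambda^k$ whenever

$$
\chi(\lambda):=\sum_{a=1}^mw_af_a\sum_{l=1}^af_l\lambda^{l-a}=0.
$$

As $\lambda\to\infty$, $\chi(\lambda)\to\sum_aw_af_a^2>0$. We show that $\chi(1)<0$.

Put $\phi_a=\sum_{l\le a}f_l=a(M-a)/2$. Then $\phi_0=\phi_M=0$ and $2f_a\phi_a=\phi_a^2-\phi_{a-1}^2+f_a^2$. Summation by parts gives

$$
2\chi(1)=\sum_{a=1}^Mw_af_a^2-\sum_{a=1}^{m}(w_{a+1}-w_a)\phi_a^2 .
$$

We have $w_a\le(D-M)^{-2}$ and $w_{a+1}-w_a\ge2D^{-3}$. Also

$$
\sum_{a=1}^Mf_a^2=\frac{M(M^2-1)}{12},\qquad\sum_{a=1}^m\phi_a^2=\frac{M(M^4-1)}{120}.
$$

Therefore

$$
2\chi(1)\le\frac{M(M^2-1)}{12}\left[\frac1{(D-M)^2}-\frac{M^2+1}{5D^3}\right]<0 .
$$

So $\chi$ has a root $\lambda>1$. Choose $L$ large by Lemma 1, and then choose $X\neq0$ small. The resulting scene is regular and unstable. ∎

A landmark stays ahead of the camera for about $D$ frames, yet reusing it for about $2.24\sqrt D$ frames can already be unsafe.

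## VI. Consequences for the nonlinear tracker

We now model the statistical error of the PnP solver as an additive input:

$$
x_k=\Phi_k(\bar x_{k-1})+\epsilon_k. \tag{11}
$$

For a $\sqrt n$-consistent solver with $n$ features, $\epsilon_k$ is of order $1/\sqrt n$. Increasing $n$ by replicating all landmarks leaves $\Phi_k$ unchanged.

**Theorem 5.** *Consider (11) in a regular scene.*

*(a) Suppose that all gains are at most $\mu$, and let $0<\mu<\nu<1$. There are $C,\varepsilon_0>0$ such that, whenever $\|\bar x_0\|,\|\epsilon_1\|,\dots,\|\epsilon_k\|\le\varepsilon_0$,*

$$
\|\bar x_k\|\le C\Big(\nu^k\|\bar x_0\|+\sum_{l=1}^k\nu^{k-l}\|\epsilon_l\|\Big).
$$

*(b) Suppose that the scene is periodic, and let $1<\nu<\rho$. There are $C,\eta>0$ such that, if $\bar x_0\sim\mathcal N(0,I/n)$ is independent of $(\epsilon_k)_{k\ge1}$, then*

$$
\mathbb P\big(\|\bar x_k\|\le\eta\ \text{ for all }0\le k\le N\big)\le C\sqrt n\,\nu^{-N}.
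$$

*Proof.* (a) Define $|y|_k=\sup_{N\ge0}\mu^{-N}\|F_{k+N}\cdots F_{k+1}y\|$. By Theorem 2, $\|y\|\le|y|_k\le C\|y\|$. By construction, $|F_ky|_k\le\mu|y|_{k-1}$.

The nonlinear remainder in (11) is $O(\|\bar x_{k-1}\|^2)$, uniformly in $k$. On a sufficiently small fixed ball we therefore have

$$
|\bar x_k|_k\le\nu|\bar x_{k-1}|_{k-1}+C\|\epsilon_k\|.
$$

For small $\varepsilon_0$, induction keeps the state in this ball and gives the bound.

(b) Let $A=F_P\cdots F_1$. By increasing $\nu$ slightly, we may assume that no eigenvalue of $A$ has modulus $\nu^P$. Split the state space into the invariant subspaces $E_+\neq\{0\}$ and $E_-$ belonging to the larger and smaller moduli. For some $\vartheta>0$, there are norms on these subspaces with

$$
|Ay_+|\ge(\nu^P+2\vartheta)|y_+|,\qquad|Ay_-|\le(\nu^P-2\vartheta)|y_-|.
$$

Put $|y|=\max(|y_+|,|y_-|)$.

Condition on $(\epsilon_k)$, and consider two trajectories that remain in the ball of radius $\eta$. Over one period, their difference $y$ becomes $y'=Ay+R$, where $|R|\le\vartheta|y|$ if $\eta$ is small. If $|y_+|\ge|y_-|$, it follows that $|y_+'|\ge\nu^P|y_+|\ge|y_-'|$. An initial difference in $E_+$ thus grows by at least $\nu^P$ in every period.

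Fix a direction in $E_+$. The initial states that remain in the ball up to time $N$ meet each line in this direction in a set of diameter $O(\nu^{-N})$. The conditional density of $\bar x_0$ on such a line is at most $\sqrt{n/(2\pi)}$. Integrating over the lines and the inputs proves the claim. ∎

In the stable case, the RPE stays within a constant factor of the solver's errors, however long the trajectory. In the unstable case, it reaches a fixed size within $\log n/(2\log\nu)+t$ KFs, except with probability $O(\nu^{-t})$. Consistency of each PnP step therefore does not by itself give accurate odometry when $m\ge2$.

## VII. Conclusion

The temporal coupling that [1] avoids can cause exponential error growth. Tracking against the latest KF is stable in every regular scene, whereas every continuous positive weighting rule with a second KF fails in some regular scene. Under information growth $\kappa$, the exact worst-case rate is $\sqrt\kappa\cos(\pi/(m+1))$, and limiting this growth batch by batch restores stability.

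These are worst-case results. We have not measured how often real sequences cross the threshold, and we do not claim that the simulations in [1] were unstable. The sharp threshold for local BA remains open.

## References

[1] G. Zeng, Y. Shen, Z. Hong, Y. Hong, V. Ila, G. Shi, and J. Wu. Bias-eliminated PnP for stereo visual odometry: Provably consistent and large-scale localization. arXiv:2504.17410, 2025.

[2] D. Nistér, O. Naroditsky, and J. Bergen. Visual odometry. In *CVPR*, 2004.

[3] E. Mouragnon, M. Lhuillier, M. Dhome, F. Dekeyser, and P. Sayd. Real time localization and 3D reconstruction. In *CVPR*, 2006.

[4] C. Campos, R. Elvira, J. J. Gómez Rodríguez, J. M. M. Montiel, and J. D. Tardós. ORB-SLAM3: An accurate open-source library for visual, visual-inertial, and multimap SLAM. *IEEE Transactions on Robotics*, 37(6), 2021.

[5] J. Knuth and P. Barooah. Error growth in position estimation from noisy relative pose measurements. *Robotics and Autonomous Systems*, 61:229–244, 2013.

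[6] T.-C. Dong-Si and A. I. Mourikis. Consistency analysis for sliding-window visual odometry. Technical report, University of California, Riverside, 2011.

[7] E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900, 2023.

[8] R. M. Haralick, C.-N. Lee, K. Ottenberg, and M. Nölle. Review and analysis of solutions of the three point perspective pose estimation problem. *International Journal of Computer Vision*, 13(3):331–356, 1994.

[9] H. Fan, J. Kileel, and B. Kimia. On the instability of relative pose estimation and RANSAC's role. In *CVPR*, 2022.

[10] G. Chamberlain and E. E. Leamer. Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society B*, 38, 1976.

[11] N. Atanasov, R. Tron, V. M. Preciado, and G. J. Pappas. Joint estimation and localization in sensor networks. arXiv:1404.3580, 2014.

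[12] R. R. Bitmead, M. Gevers, and V. Wertz. *Adaptive Optimal Control: The Thinking Man's GPC*. Prentice Hall, 1990.

[13] L. Fejér. Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik*, 146, 1916.

[14] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proceedings of the American Mathematical Society*, 115, 1992.
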